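# Near-Optimal Joint Routing and Scheduling in Millimeter-Wave Cellular Networks in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense millimeter-wave (mmWave) networks depend on a wireless backhaul whose routes and link schedule must be chosen together. When RF chains are the only limit on simultaneous transmissions, the maximum throughput fair scheduling (MTFS) problem can be solved with the ellipsoid algorithm, and a faster edge-coloring algorithm has a proven ratio that tends to $2/3$. For this interference-free model, we give a deterministic algorithm that attains a $1-\varepsilon$ fraction of both the max-min throughput and the network throughput of an optimal fair schedule in time $N^{1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}$. Here $N$ counts links and RF chains, and $U$ bounds the ratio between link capacities. The bound includes the routing and the output of the schedule as a list of transmission intervals. It covers arbitrary directed topologies, access networks, and nodes with several independently operating RF chains. We also give a linear-size reduction from box-constrained linear feasibility to MTFS. Thus an exact or high-accuracy algorithm of the same speed would carry over to general sparse linear programs with bounded variables.

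## I. Introduction

The short range of mmWave links forces operators to install many mmWave base stations (mmBSs), and connecting all of them by fiber is expensive. In a self-backhauled network, a macro base station (eNB) is the gateway and the mmBSs forward traffic for one another. Narrow beams let many links operate at once, but each active link occupies an RF chain at both ends. The best routes therefore depend on the schedule, and vice versa.

Yuan, Lin, Widmer and Hollick [1] formalized this task as the MTFS problem: first maximize the smallest throughput, and then the total throughput. Their main theorem solves it in polynomial time with the ellipsoid algorithm. For large networks they propose to solve a relaxed linear program and color the edges of a multigraph. With $W$ mmBSs, $R$ RF chains at the eNB and granularity $t^g$, this guarantees the fraction
$$\frac{2}{3[(W+R+1)t^g+1]}$$
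of the max-min throughput. The coloring takes $O((W^2+W/t^g)\log(W+1/t^g))$ time, in addition to the linear program.

We show that both MTFS objectives can be approached to any fixed accuracy in time almost linear in the number of links and RF chains, for polynomially bounded capacity ratios (Theorem 1). Two obstacles have to be overcome. The feasible link times are described by exponentially many odd set constraints. Moreover, even a star needs $W$ slots, so we cannot afford one matching computation per slot. For fixed accuracy, our algorithm makes only polylogarithmically many flow and matching computations, and inserts all short transmissions into the gaps that the matchings leave.

The algorithm is approximate and does not accelerate the exact solution. Theorem 2 gives a reason: solving MTFS exactly, or to high accuracy, is as hard as solving a general box-constrained linear feasibility problem of the same size.

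Sec. II reviews earlier work, and Sec. III fixes the model. Sec. IV collects the tools. We state the results in Sec. V and develop the algorithm in Sec. VI. Sec. VII treats further scenarios, and Sec. VIII concludes.

## II. Related Work

Hajek and Sasaki [3] used the matching polyhedron to obtain polynomial time routing and scheduling. The journal version [2] of [1] extends the ellipsoid result to a more general spatial multiplexing model. It also proves NP-hardness under pairwise link interference and for half-duplex nodes with several RF chains. Ezzeldin et al. [4] compute optimal schedules for half-duplex 1-2-1 networks through a separation oracle. These methods handle the odd sets implicitly, and the matching polyhedron has no polynomial-size linear formulation [5].

Kodialam and Nandagopal [6] combine approximate routing with edge coloring and obtain the ratio $2/3$. General packing methods [7], [8] reach $1-\varepsilon$ with a matching oracle. Applied directly, however, they create one slot per oracle call, and so need at least $W$ calls on a star. To our knowledge, no earlier approximation scheme for MTFS runs in almost-linear time.

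We use the minimum-cost flow algorithm of [9], the approximate matching algorithm of [10], and multiplicative weights [7], [11]. It is known that large odd sets hardly matter for approximation, and that small edge values hardly affect the remaining odd sets; see [12], [13]. Lemma 1 is a form of this observation. Bitwise rounding along Euler tours goes back to [14], [15]. The new steps here are to group links into *ports*, which both limits the number of flow computations and allows rounding without any change in throughput, and to insert the remaining short transmissions in near-linear time. Theorem 2 is in the spirit of the reductions from linear programming to two-commodity flow [16], [17], but it uses a single commodity.

## III. System Model

We adopt the model of [1], including its two extensions. The network is a directed graph $G=(\mathcal V,\mathcal E)$ without loops and with at most one link per ordered pair of nodes. One node is the eNB. A nonempty set $\mathcal D$ of other nodes contains the *destinations*, each reachable from the eNB. The remaining nodes are *relays*.

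Link $e$ has a rational capacity $c_e\in[1,U]$, where $U\ge2$ is an integer. Node $v$ has $R_v\ge1$ RF chains. The size of the network is
$$N=|\mathcal E|+\sum_{v\in\mathcal V}R_v .$$
In the basic backhaul network, $\mathcal D$ consists of $W$ single-chain mmBSs and the eNB has $R\le W$ chains, so $N\le3|\mathcal E|$. In a backhaul and access network, the users are the destinations and the mmBSs are relays.

The *expanded graph* $H$ has one vertex per chain. A link $(u,v)$ has $R_uR_v$ *copies* in $H$, one for each pair of chains, all with the capacity of the link. We do not need to store all of $H$.

A *transmission* is a copy together with a half-open time interval. A *schedule* is a finite list of transmissions in which any two that share a chain have disjoint intervals. There is no other constraint. In particular, a single-chain node is half-duplex, whereas different chains of a node may send and receive simultaneously.

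A *unit time schedule* uses only the interval $[0,1)$. Cutting time at all interval endpoints gives the slots of [1]. We output the intervals because a slot-by-slot listing can be quadratically longer.

The *link time* $t_e$ is the total duration of the transmissions on copies of $e$. We write $\delta^-(v)$, $\delta^+(v)$ and $\delta(v)$ for the entering, leaving and incident links, and $t(\mathcal F)=\sum_{e\in\mathcal F}t_e$. The *load* of $v$ is $t(\delta(v))$, and its long-term *throughput* is
$$h_v(t)=\sum_{e\in\delta^-(v)}c_et_e-\sum_{e\in\delta^+(v)}c_et_e .$$
The same notation applies to chains and copies.

Running times count arithmetic operations. The notation $\tilde O(\cdot)$ hides factors polynomial in $1/\varepsilon$ and $\log(NU)$.

## IV. Preliminary: Perturbing the Schedule Polyhedron

### A. The schedule polyhedron

Let $P$ be the convex hull of the matchings of $H$. The copies active at any moment form a matching, so the vector of copy times of a unit time schedule lies in $P$. By Edmonds' theorem [18], $P$ consists of the vectors $x\ge0$ that satisfy $x(\delta(a))\le1$ for every chain $a$ and
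$$x(\mathcal E(\mathcal O))\le\frac{|\mathcal O|-1}{2}$$
for every set $\mathcal O$ of an odd number of chains. Here $\mathcal E(\mathcal O)$ is the set of copies inside $\mathcal O$.

**Lemma 1.** *Let $1/\varepsilon$ be a positive integer and $z\in P$. Suppose that $x\ge0$ has load at most $1$ at every chain, and that $x_e\le z_e+2\varepsilon^2$ for every copy $e$. Then $x/(1+4\varepsilon)\in P$.*

*Proof.* Let $\mathcal O$ have odd size $k\ge3$. If $k>1/\varepsilon$, the load bounds give
$$x(\mathcal E(\mathcal O))\le \frac k2\le(1+\varepsilon)\frac{k-1}{2}.$$
Otherwise, since $\mathcal O$ spans at most $k(k-1)$ copies,
$$x(\mathcal E(\mathcal O))\le\frac{k-1}{2}+2\varepsilon^2k(k-1)\le(1+4\varepsilon)\frac{k-1}{2}.\qquad\blacksquare$$

### B. Algorithmic tools

We use two deterministic algorithms.

- **Minimum-cost flow [9].** In a directed graph with $m$ arcs, whose demands, capacities and costs are integers of absolute value at most $M$, a minimum-cost flow can be found in time $m^{1+o(1)}\log^2M$. Lower bounds on arcs and the detection of infeasibility reduce to this problem in the standard way.
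- **Approximate matching [10].** In a graph with $m$ nonnegatively weighted edges, a matching of at least $1-\eta$ times the maximum weight can be found in time $O(m\eta^{-1}\log\eta^{-1})$.

We also need the usual multiplicative weights bound [11]. Appendix A proves the following form.

**Lemma 2.** *Let $\rho\ge1$, $0<\eta\le1$ and $T\ge16\rho^2\eta^{-2}\ln(2d)$. There is a deterministic procedure that, in round $j=1,\dots,T$, announces $p^j\in\mathbb Q_{\ge0}^d$ with $\sum_ip^j_i\le1$, then receives an arbitrary $y^j\in[-\rho,\rho]^d$, and guarantees*
$$\max_i\frac1T\sum_{j}y^j_i\le\frac1T\sum_jp^j\cdot y^j+\eta .$$
*The announced entries have $O(\log(2d\rho/\eta))$ bits. A round takes $d\cdot\mathrm{polylog}(dT)$ operations.*

## V. Maximum Throughput Fair Scheduling

**Definition 1 (Targets and MTFS).** A link time vector $t$ *meets the target* $(\theta,\Phi)$ if $h_v(t)=0$ at every relay, $h_v(t)\ge\theta$ at every destination, and the *network throughput* $\sum_{v\in\mathcal D}h_v(t)$ is at least $\Phi$. A schedule meets a target if its link time vector does.

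The *max-min throughput* $\theta^*$ is the largest $\theta$ for which a unit time schedule meets $(\theta,0)$. The value $\Phi^*$ is the largest $\Phi$ for which a unit time schedule meets $(\theta^*,\Phi)$. The MTFS problem asks for a unit time schedule that meets $(\theta^*,\Phi^*)$.

**Theorem 1.** *For every network of Sec. III and every $0<\varepsilon<1$, a deterministic algorithm computes a unit time schedule with $\tilde O(N)$ transmissions that meets the target*
$$\big((1-\varepsilon)\theta^*,\ (1-\varepsilon)\Phi^*\big).$$
*It solves $\tilde O(1)$ minimum-cost flow problems, each with $O(N)$ arcs and integer data bounded by $(NU/\varepsilon)^{O(1)}$, and performs $\tilde O(N)$ further operations. Its running time is therefore*
$$N^{1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}.$$

The proof occupies Sec. VI. For polynomially bounded $U$, the choice $\varepsilon=1/\log N$ gives ratio $1-o(1)$ in time $N^{1+o(1)}$. The flow algorithm is a black box, so faster ones, such as that announced in [19], can be substituted. Our proof does not rely on [19].

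The second result concerns the dependence on $\varepsilon$.

**Theorem 2.** *Consider a system $Ax=b$, $0\le x\le1$, with integer entries of absolute value at most $\Delta$. Suppose that $A$ has $s$ nonzero entries and no zero row or column, and put $\Lambda=2s\Delta$. In $O(s)$ operations one can either detect that the system is infeasible, or build a backhaul network with the following properties.*

1. *It is bipartite and has $O(s)$ links and one RF chain per node. Its capacities, before normalization to $[1,U]$, are quotients of positive integers bounded by $\Lambda^{O(1)}$.*
2. *If the system is feasible, then $\theta^*\ge1$.*
3. *Let $0\le\varepsilon\le1/2$. From the link times of any unit time schedule with minimum throughput at least $1-\varepsilon$, one obtains in $O(s)$ operations a vector $0\le x\le1$ with $\|Ax-b\|_\infty\le\varepsilon\Lambda^{O(1)}$.*

*In particular, the system is feasible if and only if $\theta^*\ge1$.*

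The proof, in Appendix B, represents rows and columns by nodes whose time budgets are all forced to be tight.

Consequently, replacing $\varepsilon^{-1}$ by $\log(2/\varepsilon)$ in the running time of Theorem 1 would solve every feasible system of this kind to residual $\varepsilon$ in time $s^{1+o(1)}(\log(\Lambda/\varepsilon))^{O(1)}$. We know of no such algorithm, even for general linear equations. This is a reduction and not an unconditional lower bound.

## VI. Port-Based Approximation Algorithm

We assume that $\varepsilon\le1/32$ is a power of two and prove the ratio $1-26\varepsilon$. Rescaling $\varepsilon$ then gives Theorem 1. For a given target, the algorithm (i) computes link times, (ii) splits them into a coarse part and short jobs, and (iii) schedules both parts.

Call a positive number *round* if it has at most $1+\log_2(1/\varepsilon)$ significant binary digits. Rounding down to a round number loses at most a fraction $\varepsilon$. We first round every capacity down in this way. Up to and including Sec. VI-C, capacities and throughputs refer to the rounded network. It has at most
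$$C=\varepsilon^{-1}(1+\lfloor\log_2U\rfloor)$$
distinct capacities. Targets are taken from $\Gamma^2$, where $\Gamma$ is the set of round numbers in $[1/(4N^2),NU]$. Thus $|\Gamma|=\tilde O(1)$.

**Definition 2 (Port).** An *in-port* of a node is the set of its entering links of one given capacity. An *out-port* is the set of its leaving links of one given capacity. Empty ports are ignored. The ports of a chain are defined in the same way from copies. The *time of a port* is the total time of its members.

Each node or chain has at most $2C$ ports. The port times determine all loads and all throughputs.

### A. Step (i): computing almost feasible link times

Put $g=\varepsilon^{-2}$. A node is *small* if $R_v\le g$, and a link is small if both its ends are.

**Definition 3 (Almost feasible link times).** A vector $t\ge0$ on $\mathcal E$ is *almost feasible* if $t(\delta(v))\le R_v$ for every node $v$, and some unit time schedule has a link time vector $z$ with $t_e\le z_e+\varepsilon^2$ for every small link $e$.

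**Lemma 3.** *Given $(\theta,\Phi)\in\Gamma^2$, one can either reject the target or compute an almost feasible $t$ that meets $(\theta,\Phi)/(1+\varepsilon^2)$. A target that some unit time schedule meets is never rejected. The cost is $\tilde O(1)$ minimum-cost flows of the size stated in Theorem 1, and $\tilde O(N)$ further operations.*

*Proof.* We build a circulation problem whose vertices are the nodes, their ports, and a sink. It has the following arcs.

- Link $e$ is an arc from its out-port to its in-port, with bounds $[0,NU]$. Its flow is read as $c_et_e$.
- Node $v$ has an arc to each of its out-ports and an arc from each of its in-ports. For a port of capacity $c$, the bounds are $[0,cR_v]$.
- Each destination has an arc to the sink, with bounds $[\theta,NU]$.
- The sink has an arc to the eNB, with bounds $[\Phi,NU]$.

Let $F$ be the convex set of link time vectors given by these circulations. Every $t\in F$ meets $(\theta,\Phi)$. Each port of $v$ has time at most $R_v$, so
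$$t(\delta(v))\le2CR_v\ \text{ for all }v,\qquad t_e\le g\ \text{ for small }e. \tag{1}$$
The link time vector of any unit time schedule that meets the target belongs to $F$. We reject if $F$ is empty.

Apply Lemma 2 with one coordinate per node and per small link, $\rho=2C+g$ and $\eta=\varepsilon^2/3$. The least admissible number of rounds is $T=\tilde O(1)$. When $p$ is announced, we do two computations.

First, we find $t\in F$ that minimizes
$$w(t)=\sum_vp_v\frac{t(\delta(v))}{R_v}+\sum_{e\text{ small}}p_et_e$$
to within an additive error $\eta$. To do so, round the cost per unit of flow on each link down to a multiple of $\eta/(N^2U)$. There are at most $N$ links, each with flow at most $NU$, so the cost of any circulation changes by at most $\eta$. The arc bounds have a common denominator of size $O(N^2/\varepsilon)$. After scaling, one minimum-cost flow computation suffices.

Second, we give every copy of a small link $e$ the weight $p_e$. There are at most $g^2N$ such copies. Let $\mu$ be the maximum weight of a matching among them. A matching contains at most $g$ copies of each small link, so $\mu\le g$. A $(1-\eta/g)$-approximate matching thus has weight at least $\mu-\eta$. Let $z_e$ count its copies of $e$.

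We answer with
$$y_v=\frac{t(\delta(v))}{R_v}-1,\qquad y_e=t_e-z_e .$$
By (1), these numbers lie in $[-\rho,\rho]$. We reject if $p\cdot y>2\eta$ in some round.

Suppose that a unit time schedule with link times $t^*$ meets the target. Then $t^*(\delta(v))\le R_v$. Also $\sum_{e\text{ small}}p_et^*_e\le\mu$, since this sum is a time average of matching weights. Hence
$$p\cdot y\le w(t^*)+\eta-\sum_vp_v-(\mu-\eta)\le2\eta,$$
and we do not reject.

If no round rejects, Lemma 2 shows that the averages $\bar t\in F$ and $\bar z$ satisfy
$$\bar t(\delta(v))\le(1+\varepsilon^2)R_v,\qquad \bar t_e\le\bar z_e+\varepsilon^2\ \text{ for small }e.$$
Running each of the $T$ matchings for time $1/T$ realizes $\bar z$. We return $\bar t/(1+\varepsilon^2)$. $\blacksquare$

### B. Step (ii): splitting the link times

We first distribute the link times over few copies.

**Lemma 4.** *Given an almost feasible $t$, one can compute in time $\tilde O(N)$ a vector $\tau\ge0$ on the copies that has link times $t$, load at most $1$ at every chain, and at most $4g^2N$ nonzero entries. Moreover, some $\hat z\in P$ satisfies $\tau_e\le\hat z_e+\varepsilon^2$ for every copy $e$.*

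*Proof.* The chains of a small node form one *group*. The chains of any other node are divided into groups of size at least $g$ and less than $2g$. A group $X$ has a time budget of $|X|$.

Process the links one by one. Assign as much as possible of the remaining time of $(u,v)$ to the pair formed by the first unfilled group of $u$ and the first unfilled group of $v$, charging both budgets. Repeat until the link is exhausted. The budgets suffice because $t(\delta(v))\le R_v$. Each piece exhausts a link or fills a group, so there are at most $N$ pieces.

Spread each piece evenly over the $|X||Y|\le4g^2$ copies between its groups $X$ and $Y$. This defines $\tau$, and every chain has load at most $1$.

Take the schedule of Definition 3 and average its copy times over all permutations of the chains within each node. The result $\hat z$ lies in $P$ and equals $z_e/(R_uR_v)$ on every copy of $e=(u,v)$. If $e$ is small, $\tau$ equals $t_e/(R_uR_v)$ on these copies, and the bound follows.

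If $e$ is not small, then in each pair of groups used by $e$ one group, say $X$, has size at least $g$. The time assigned to the pair is at most $|Y|$. Each copy therefore receives at most $|Y|/(|X||Y|)\le\varepsilon^2$. $\blacksquare$

The vector $\hat z$ is needed only in the analysis. Set
$$J=\lceil\log_2(4g^2N/\varepsilon)\rceil,\qquad L=4CJ,$$
and let the *granularity* $\xi$ be the largest power of two with $\xi\le\varepsilon^3/L$. Note that $1/\xi=\tilde O(1)$. A *job* is a copy together with a duration.

**Lemma 5.** *In time $\tilde O(N)$ one can replace $\tau$ by a vector $x\ge0$, a list of $\tilde O(N)$ jobs, and a residue vector $r\ge0$, with the following properties.*

1. *Together they give every port of every chain the same time as $\tau$.*
2. *The supports of $x$ and $r$ lie in that of $\tau$, and $\sum_er_e\le\varepsilon$.*
3. *The entries of $x$ are multiples of $\xi$, and $(1-4\varepsilon)x\in P$.*
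4. *Each job is shorter than $\xi$. The chains are ordered so that at most $L$ jobs join any chain to earlier chains.*

*Proof.* Obtain $x$ by rounding $\tau$ down to multiples of $2^{-J}$, and let $r=\tau-x$. The choice of $J$ gives $\sum_er_e\le\varepsilon$.

View each copy as an edge between its out-port and its in-port. This *port graph* is bipartite. For $\omega=2^{-J},2^{1-J},\dots$, as long as $\omega<\xi$, perform the following round. At its start all entries of $x$ are multiples of $\omega$.

Consider the edges for which $x_e/\omega$ is odd. Partition them into a forest and closed trails. This takes linear time: choose a spanning forest, select from the leaves upward a subforest with the same degree parities as the whole edge set, and take Euler tours of the remaining edges.

Each closed trail has even length. Add and subtract $\omega$ alternately along it. On each edge of the subforest, subtract $\omega$ and create a job of duration $\omega$. The port times, counting jobs, are unchanged. All entries of $x$ are now nonnegative multiples of $2\omega$, and the support has not grown. This proves properties 1 and 2.

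There are at most $J$ rounds, and at the end the entries of $x$ are multiples of $\xi$. Each entry has increased by less than $\xi\le\varepsilon^2$, so $x_e\le\hat z_e+2\varepsilon^2$. By property 1, the loads of $x$ are at most $1$. Lemma 1 gives property 3, since $1-4\varepsilon\le1/(1+4\varepsilon)$ and $0\in P$.

Any $k$ chains have at most $2Ck$ ports. The jobs of one round form a forest in the port graph, so these chains span at most $2CJk$ jobs in total. One of them is therefore incident to at most $4CJ=L$ of the spanned jobs. Repeatedly remove such a chain, and reverse the order of removal. This gives property 4 in time linear in the number of chains and jobs. $\blacksquare$

The rounding may move traffic to other routes. By property 1, it changes no throughput.

### C. Step (iii): scheduling

Put $\lambda=1-5\varepsilon$. The nonzero entries of $x$ are at least $\xi$, so few matchings suffice to cover them.

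**Lemma 6.** *In time $\tilde O(N)$ one can find $K=\tilde O(1)$ matchings $M_1,\dots,M_K$ of $H$ such that each copy $e$ belongs to exactly $\lambda x_eK$ of them.*

*Proof.* If $x=0$, take one empty matching. Otherwise apply Lemma 2 to the support of $x$, with $\rho=1$ and $\eta=\varepsilon\xi/2$. Let the number of rounds $K$ be the least admissible multiple of $1/(\varepsilon\xi)$.

Given $p$, compute a $(1-\eta)$-approximate maximum weight matching $M$ in the support, and answer with
$$y_e=(1-4\varepsilon)x_e-\mathbf 1[e\in M].$$
The maximum weight is at most $1$. By Lemma 5 it is at least $(1-4\varepsilon)\,p\cdot x$. Hence $p\cdot y\le\eta$.

By Lemma 2, a copy $e$ in the support belongs to a fraction at least
$$(1-4\varepsilon)x_e-\varepsilon\xi\ge\lambda x_e$$
of the matchings. The number $\lambda x_eK$ is an integer. Delete the surplus occurrences of $e$. $\blacksquare$

The two ends of a job need not be unmatched at the same time. We therefore require only one end to be unmatched, and briefly interrupt the other.

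**Lemma 7.** *Given an almost feasible $t$, one can compute in time $\tilde O(N)$ a unit time schedule with $\tilde O(N)$ transmissions in which every node $v$ has throughput exactly*
$$\frac{1-5\varepsilon}{1+5\varepsilon}\,h_v(t).$$

*Proof.* Apply Lemmas 4–6. Call the earlier end of a job its *center* and the later end its *leaf*. Every chain is the leaf of at most $L$ jobs.

Put $B=L/\varepsilon$. We create $K$ consecutive *frames*, one for each matching. A frame consists of $B+2L$ *blocks* of length $(1+\varepsilon)/(BK)$. The total length is
$$(1+2\varepsilon)(1+\varepsilon)\le1+4\varepsilon .$$

*Assigning jobs to frames.* Let $\ell_a$ be the total duration of the jobs with center $a$. Then $x(\delta(a))+\ell_a\le1$. By Lemma 6, the fraction of matchings that leave $a$ unmatched is
$$\varphi_a=1-\lambda x(\delta(a))\ge5\varepsilon+\lambda\ell_a. \tag{2}$$
A job of duration $\omega$ with center $a$ receives the *share* $\sigma=\lambda\omega/\varphi_a$. It will run for time $\sigma/K$ in each of the $\varphi_aK$ frames in which $a$ is unmatched, and so for time $\lambda\omega$ in total. By (2), the shares at one center sum to at most $1$, and each share satisfies
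$$\sigma\le\xi/\varepsilon\le\varepsilon/B. \tag{3}$$

*Assigning jobs to blocks.* Fix a frame and process its jobs in the order of their centers. For a job with center $a$ and leaf $a'$, forbid every block that already contains a job whose leaf is $a$ or $a'$. At most $2L$ blocks are forbidden, so at least $B$ remain. In one of these, the jobs of center $a$ placed so far have total share at most $1/B$. Put the job there.

By (3), the total share of a center in a block never exceeds $(1+\varepsilon)/B$. Its jobs therefore fit into the block one after another.

Two jobs in a block never have the same leaf. Nor can the center $a$ of one be the leaf of the other. Indeed, all jobs with leaf $a$ are placed before all jobs with center $a$, and their blocks are then forbidden. Hence the jobs do not conflict.

*Running the matching.* In frame $j$, the ends of a copy $e\in M_j$ are matched, so they are not centers of jobs in this frame. They occur as leaves in at most $2L$ blocks. Run $e$ for time $1/(BK)$ in each of $B$ other blocks. This creates no conflict. Over all frames, $e$ runs in this way for time $\lambda x_e$.

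Finally, run each copy $e$ alone for time $\lambda r_e$. This adds at most $\varepsilon$ to the length. Every port now has exactly $\lambda$ times its time under $\tau$, and the length is at most $1+5\varepsilon$. Dividing all times by $1+5\varepsilon$ gives the stated throughputs.

There are $\tilde O(1)$ blocks in total, and $\tilde O(N)$ jobs and copies in use. This bounds both the work and the number of transmissions. $\blacksquare$

### D. Performance analysis

**Algorithm 1: Port-based MTFS.**

1. Round each true capacity $c_e$ down to a round number $\hat c_e$.
2. Run step (i) for every target in $\Gamma^2$. For each target that is not rejected, run steps (ii) and (iii).
3. In each resulting schedule, shorten every transmission on link $e$ by the factor $\hat c_e/c_e$. Call these schedules the *candidates*.
4. Let $\theta_1$ be the largest minimum throughput of a candidate. Among the candidates with minimum throughput at least $(1-13\varepsilon)\theta_1$, return one of largest network throughput.

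*Proof of Theorem 1.* By line 3, each candidate has the same throughputs under the true capacities as it had under the rounded ones. By Lemmas 3 and 7, relays have throughput exactly zero. In particular, $\theta_1\le\theta^*$.

We can send the amount $1/N^2$ to every destination along a simple path, one transmission at a time, within unit time. Thus
$$1/N^2\le\theta^*\le\Phi^*\le NU .$$

Take an optimal schedule and shorten its transmissions on $e$ by the factor $(1-\varepsilon)c_e/\hat c_e\le1$. In the rounded network it meets $(1-\varepsilon)(\theta^*,\Phi^*)$. Round both coordinates down. The resulting target lies in $\Gamma^2$, is at least $(1-\varepsilon)^2(\theta^*,\Phi^*)$, and is not rejected. Since
$$\frac{(1-\varepsilon)^2}{1+\varepsilon^2}\cdot\frac{1-5\varepsilon}{1+5\varepsilon}\ge1-13\varepsilon,$$
its candidate $S$ meets $(1-13\varepsilon)(\theta^*,\Phi^*)$.

It follows that $\theta_1\ge(1-13\varepsilon)\theta^*$. Because $\theta_1\le\theta^*$, the candidate $S$ is eligible in line 4. The output therefore has minimum throughput at least $(1-26\varepsilon)\theta^*$ and network throughput at least $(1-13\varepsilon)\Phi^*$.

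There are $\tilde O(1)$ targets, so Lemmas 3 and 7 give the bounds on the work and the number of transmissions. The flow algorithm of [9] gives the total running time. $\blacksquare$

The arithmetic does not hide long numbers. The link times of step (i) have a common denominator of $\tilde O(1)$ bits, since only $C$ capacities occur. Steps (ii) and (iii) introduce only group sizes, powers of two up to $2^J$, and a constant number of further factors that are integers of value $\tilde O(1)$. All times in line 2 therefore have $\tilde O(1)$ bits.

## VII. Extension to Further Scenarios

Lemma 7 scales all throughputs by one common factor. The following variants therefore need changes only in step (i) and in the set of targets, and Theorem 1 holds for each of them.

### A. Weighted fairness

Let destination $v$ have an integer weight $d_v\in[1,U]$, and replace the requirement $h_v\ge\theta$ by $h_v\ge\theta d_v$. The arc from $v$ to the sink receives the lower bound $\theta d_v$. Now $\theta^*\ge1/(N^2U)$, so we extend $\Gamma$ down to $1/(4N^2U)$.

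### B. Several gateways and uplink traffic

Suppose that there are several gateways without entering links, and that each destination is reachable from one of them. The arc leaving the sink then ends at a new vertex, which has an arc with bounds $[0,NU]$ to each gateway. Pure uplink traffic is handled by reversing all links.

## VIII. Conclusions

In the interference-free model, both MTFS objectives can be approximated within $1-\varepsilon$, deterministically, in time $N^{1+o(1)}(\varepsilon^{-1}\log U)^{O(1)}$. For the basic backhaul network with fixed accuracy and polynomially bounded capacity ratio, this is within a factor $N^{o(1)}$ of the time needed to read the input. The exact problem, in contrast, contains general box-constrained linear feasibility at linear size. These results are asymptotic: the hidden powers of $1/\varepsilon$ and $\log(NU)$ are large, and we have not evaluated the algorithm numerically.

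## Appendix

### A. Proof of Lemma 2

Let $\beta=\eta/(4\rho^2)$ and $\Psi_j=\sum_i\exp(\beta\sum_{k\le j}y^k_i)$. Define the probability vector $\tilde p^j$ by $\tilde p^j_i=\exp(\beta\sum_{k<j}y_i^k)/\Psi_{j-1}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\Psi_j\le\Psi_{j-1}\exp(\beta\,\tilde p^j\cdot y^j+\beta^2\rho^2).$$
As $\Psi_0=d$, every coordinate $i$ satisfies
$$\frac1T\sum_jy^j_i\le\frac1T\sum_j\tilde p^j\cdot y^j+\beta\rho^2+\frac{\ln d}{\beta T}\le\frac1T\sum_j\tilde p^j\cdot y^j+\frac\eta2 .$$
Announce a nonnegative dyadic vector $p^j\le\tilde p^j$ whose error is at most $\eta/(2d\rho)$ in each coordinate. This changes each inner product by at most $\eta/2$. To compute it, subtract the largest exponent from all exponents and evaluate the exponentials to $O(\log(2d\rho/\eta))$ bits. $\blacksquare$

### B. Proof of Theorem 2

We call a quantity *negligible* if its absolute value is at most $\varepsilon\Lambda^{O(1)}$.

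**Normal form.** Append the equations $-Ax=-b$. Now every column sums to zero, and so does the right-hand side.

While some column $j$ has more than three nonzero entries, choose two entries $\alpha,\alpha'$ of equal sign. Move them to a new column $j'$, whose variable also lies in $[0,1]$, and add the equation
$$(\alpha+\alpha')(x_j-x_{j'})=0 .$$
Both columns sum to zero. Column $j$ has one entry fewer, and column $j'$ has three entries. The process ends after $O(s)$ steps.

The added equations have nonzero integer coefficients and connect the duplicates of each original variable in a tree. Hence the new system is equivalent to the old one, and a negligible residual in the new system gives a negligible residual in the old one.

Finally, substitute $1-x_j$ for $x_j$ in each column with two negative entries. We keep the notation $Ax=b$ and let $n$ be the number of rows. All entries are integers bounded by $\Lambda^{O(1)}$, no row is zero, and $\sum_ib_i=0$. Column $j$ has one negative entry $-\gamma_j$, and one or two positive entries with sum $\gamma_j$.

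**Encoding the variables.** Index the nonzero entries $a_e$ by $e=(i,j)$. We write $e\in i$ for the entries of row $i$ and $e\in j$ for those of column $j$. Define
$$q_e=\frac{\gamma_j}{2},\quad \psi_e(x)=2-2x_j\quad\text{if }a_e<0,$$
$$q_e=\frac{a_e}{\kappa_e},\quad \psi_e(x)=\kappa_ex_j\quad\text{if }a_e>0 .$$
Here $\kappa_e=2$ if the column has one positive entry. If it has two, their values of $\kappa_e$ are $1,1$ when the entries differ, and $2/3,4/3$ when they are equal. In both cases their values of $q_e$ differ by at least $3/4$. Every $q_e$ is at least $1/2$.

Put $\beta_i=b_i+\sum_{j:a_{ij}<0}\gamma_j$. Then $\sum_i\beta_i=\sum_j\gamma_j$, and for every $x$,
$$\sum_{e\in j}\psi_e(x)=2,\qquad\sum_{e\in j}q_e\psi_e(x)=\gamma_j,\qquad\sum_{e\in i}q_e\psi_e(x)=\beta_i+(Ax-b)_i. \tag{4}$$
The functions $\psi_e$ are nonnegative for $0\le x\le1$. So if some $\beta_i$ is negative, we report infeasibility. Assume from now on that all $\beta_i\ge0$.

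**The network.** Let $\pi=1/(6n)$ and $Q=1+\max_eq_e$. Put
$$Y_i=2\Big(2\pi+\beta_i+\sum_{e\in i}q_e\Big),\qquad Z_j=2(2Q-\gamma_j).$$
These numbers are positive. Create an mmBS $u_i$ for each row, $v_j$ for each column and $w_e$ for each entry. Each $u_i$ and each $v_j$ also has a pendant mmBS of its own. The links are as follows, where $e=(i,j)$.

| Link | Capacity |
|---|---|
| eNB $\to u_i$ | $Y_i/\pi$ |
| $u_i\to w_e$ | $Y_i/(q_e-\pi)$ |
| $w_e\to v_j$ | $Z_j/(Q-q_e)$ |
| $u_i$ or $v_j$ $\to$ its pendant mmBS | $2$ |

Every link joins two consecutive hop levels, so the network is acyclic and bipartite. Property 1 follows.

Consider a flow in which every mmBS has throughput exactly $1$, and let $f_e$ be the flow on $(w_e,v_j)$. Then $\sum_{e\in j}f_e=2$. The link $(u_i,w_e)$ carries $f_e+1$, and the link from the eNB to $u_i$ carries $2+\sum_{e\in i}(f_e+1)$. Conversely, every $f\ge0$ with $\sum_{e\in j}f_e=2$ for all $j$ defines such a flow. Each pendant link takes time $1/2$, and substitution gives
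$$\mathrm{load}(u_i)=1+\frac{\sum_{e\in i}q_ef_e-\beta_i}{Y_i},\qquad \mathrm{load}(v_j)=1+\frac{\gamma_j-\sum_{e\in j}q_ef_e}{Z_j}. \tag{5}$$

**Property 2.** For a feasible $x$, take $f_e=\psi_e(x)$. By (4) and (5), all $u_i$ and $v_j$ have load $1$. Half of this load is due to the pendant link. Each of the two links at $w_e$ therefore takes time at most $1/2$, and $w_e$ has load at most $1$.

If row $i$ has $k\ge1$ entries, then $Y_i\ge k$. The link from the eNB to $u_i$ thus takes time at most $\pi(2+3k)/k\le5\pi$, so the eNB has load at most $5/6$.

In a bipartite graph, every nonnegative vector with loads at most $1$ is a convex combination of matchings. Hence $\theta^*\ge1$.

**Property 3.** Take the flow of the given schedule. Visit the mmBSs in reverse topological order, and reduce the inflow of each until its throughput is exactly $1-\varepsilon$. This raises no load and lowers the throughput of no unvisited node. Divide the flow by $1-\varepsilon$. All mmBSs now have throughput $1$, and all loads are at most $1+2\varepsilon$.

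The numerators in (5) are therefore at most $2\varepsilon Y_i$ and $2\varepsilon Z_j$, respectively. Their sum over all rows and columns is zero, because $\sum_i\beta_i=\sum_j\gamma_j$. So each has absolute value at most $2\varepsilon(\sum_iY_i+\sum_jZ_j)$, which is negligible.

For the negative entry $e$ of column $j$, put $x_j=1-f_e/2\in[0,1]$, so that $\psi_e(x)=f_e$. By (4), the differences $f_e-\psi_e(x)$ at the positive entries of the column sum to zero, and their sum weighted by $q_e$ is negligible. With one positive entry, the difference is zero. With two, both differences are negligible, since the two values of $q_e$ differ by at least $3/4$.

The last identity in (4) now shows that every entry of $Ax-b$ is negligible. Undoing the normal form gives property 3. Taking $\varepsilon=0$ gives the final assertion. $\blacksquare$
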